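\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\Fder}{{\rm D}}
\newcommand{\CII}{{\rm C}^{1,1}}

\begin{document}

\title[The Polyak convexity principle via convex minimization]
{A short proof of the Polyak convexity principle via convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary: 52A05; Secondary: 46B20, 90C48.}

\keywords{Polyak convexity principle, modulus of convexity,
$\CII$ mapping, exact penalty, value function}

\begin{abstract}
The Polyak convexity principle, as extended by A. Uderzo, concerns
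$\CII$ mappings on a Banach space with modulus of convexity of power
type $2$. It asserts that small closed balls around a regular point have
convex images. The present paper proves this by exhibiting each such
image as a sublevel set of an explicit continuous convex function.
Neither the Lyusternik--Graves theorem nor any iterative scheme is
needed, and closedness of the image comes with no additional argument.
\end{abstract}

\maketitle

\section{Introduction}

Smoothness often conceals convexity. A familiar instance is that a $\CII$
function on a Hilbert space becomes convex upon addition of a large
multiple of the squared norm (see \cite{HirPla89}). An apparently deeper
one was discovered by B.T. Polyak \cite{Poly01}: under a $\CII$ mapping
between Hilbert spaces, all sufficiently small balls around a point with
surjective derivative have convex images. A. Uderzo
\cite[Theorem 3.2]{Uder13} extended this principle to mappings from a
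Banach space with modulus of convexity of power type $2$ into an
arbitrary Banach space. The aim of the present paper is to show that the
second phenomenon, in this full generality, is a quick consequence of a
vector form of the first.

The established line of proof goes back to Polyak. The midpoint of two
points $x_1,x_2$ of a ball lies well inside the ball, and it almost solves
the equation $f(x)=\frac12(f(x_1)+f(x_2))$. A nonlinear solvability
theorem, in \cite{Uder13} that of Lyusternik and Graves, corrects it to an
exact solution. This shows that the image contains midpoints, and a
further argument must then lead from midpoints to segments. For this
purpose \cite{Uder13} uses a closedness lemma, which does not hold in the
generality stated there (see Remark \ref{rem:main}(ii)). In the later
paper \cite{Uder17}, dealing with more general sets, closedness of the
image is a hypothesis. Banakh, Banakh, Plichko and Prykarpatsky
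\cite{BBPP12} had already carried out the midpoint scheme for open balls.
They too rely on a nonlinear openness theorem, and they conclude by
exhausting the image with closures of images of smaller balls. Further
developments are due to Ledyaev \cite{Ledy19}, by means of convexity
criteria involving tangent and normal cones, and to Ivanov \cite{Ivan20},
for covering mappings and strongly convex sets in Hilbert spaces (these
two works are described here from their abstracts).

The proof proposed below works instead with the value function
$$
   V(y)=\inf_{\|x-x_0\|\le\epsilon}
   \left\{\|f(x)-y\|+\lambda\|x-x_0\|^2\right\}.
$$
For large $\lambda$, a single inequality shows both that $V$ is convex and
that the infimum is attained. For small $\epsilon$, a first-order
expansion at the minimizer identifies the image of the ball with
$\{V\le\lambda\epsilon^2\}$. Thus the nonlinear solvability theorem and the
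separate treatment of closedness both disappear. Beyond elementary
calculus, the only result taken for granted is the open mapping theorem
for linear operators.

The ingredients, taken separately, are known. The inequality for the
squared norm in Lemma \ref{lem:square} is classical up to the constant
(see \cite{BaCaLi94,BGHV09}), and Lemma \ref{lem:second} is common to
\cite{BBPP12,Poly01,Uder13,Uder17}. Together they say that $f$ is
delta-convex in the sense of Vesel\'y and Zaj\'{\i}\v{c}ek, with a multiple
of the squared norm as a control function (see \cite{DuVeZa03,VesZaj89}).
The descent step at the minimizer is the one used in proofs of metric
regularity based on Ekeland's principle (see \cite{Ioff00}), although that
principle is not needed here. What appears to be new is the description of
the image as a sublevel set of $V$, and the proof resulting from it.

The paper is arranged as follows. Section \ref{sec:2} proves the two
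elementary inequalities just mentioned. Section \ref{sec:3} contains the
proof of the principle and some comments on it. Section \ref{sec:4}
records a consequence for least norm problems.

\section{Notations and preliminaries}\label{sec:2}

In what follows $\X$ and $\Y$ are real Banach spaces, $\nullv$ is the null
vector, and $\ball{x}{r}$ is the closed ball with centre $x$ and radius
$r\ge0$. Whenever points $x_1,x_2\in\X$ are given, $\bar x$ stands for
their midpoint $\frac12(x_1+x_2)$.

\subsection{Uniformly convex spaces and their squared norms}

The {\em modulus of convexity} of $\X$ is the function
$$
   \delta_\X(t)=\inf\{1-\|\bar x\|:\ x_1,x_2\in\ball{\nullv}{1},\
   \|x_1-x_2\|\ge t\},\qquad t\in[0,2].
$$
It is of {\em power type $2$} if, for some $c>0$,
\begin{equation}\label{in:mod}
   \delta_\X(t)\ge ct^2,\quad\forall t\in[0,2].
\end{equation}
Examples are Hilbert spaces and the spaces $L^p$ with $1<p\le2$.

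\begin{lemma}\label{lem:square}
Let $\X$ satisfy \eqref{in:mod} and set $\gamma=c/(1+4c)$. Then
\begin{equation}\label{in:square}
   \|\bar x\|^2+\gamma\|x_1-x_2\|^2\le\frac{\|x_1\|^2+\|x_2\|^2}{2},
   \quad\forall x_1,x_2\in\X.
\end{equation}
\end{lemma}

\begin{proof}
One may assume that $\|x_1\|=\rho+s$ and $\|x_2\|=\rho-s$, with $\rho>0$
and $s\ge0$, so that the right-hand side equals $\rho^2+s^2$. Put
$u=x_1/\|x_1\|$. The points $x_1-su$ and $x_2+su$ lie in
$\ball{\nullv}{\rho}$ and have midpoint $\bar x$. If $d$ is their distance,
\eqref{in:mod} gives $\|\bar x\|/\rho\le1-c(d/\rho)^2$, whence
$$
   \|\bar x\|^2\le\rho\|\bar x\|\le\rho^2-cd^2.
$$
On the other hand, by the Cauchy--Schwarz inequality,
$$
   \gamma\|x_1-x_2\|^2\le\gamma(d+2s)^2
   \le\gamma\left(\tfrac1c+4\right)(cd^2+s^2)=cd^2+s^2.
$$
It remains to add the two estimates.
\end{proof}

\subsection{A property of $\CII$ mappings}

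Given an open set $\Omega\subseteq\X$ and $f:\Omega\longrightarrow\Y$, the
notation $f\in\CII(\Omega)$ means that $f$ is Fr\'echet differentiable on
$\Omega$ and that, for some $L>0$,
\begin{equation}\label{in:lip}
   \|\Fder f(x_1)-\Fder f(x_2)\|\le L\|x_1-x_2\|,
   \quad\forall x_1,x_2\in\Omega.
\end{equation}

\begin{lemma}\label{lem:second}
If $f$ satisfies \eqref{in:lip} and the segment $[x_1,x_2]$ lies in
$\Omega$, then
$$
   \left\|\frac{f(x_1)+f(x_2)}{2}-f(\bar x)\right\|
   \le\frac L8\|x_1-x_2\|^2.
$$
\end{lemma}

\begin{proof}
With $h=\frac12(x_1-x_2)$, the vector to be estimated equals
$$
   \frac12\int_0^1\bigl(\Fder f(\bar x+th)-\Fder f(\bar x-th)\bigr)[h]
   \,{\rm d}t,
$$
whose norm is at most $\int_0^1Lt\|h\|^2\,{\rm d}t=\frac L8\|x_1-x_2\|^2$.
\end{proof}

\section{The convexity principle in Banach spaces}\label{sec:3}

The next statement is \cite[Theorem 3.2]{Uder13}, with closedness added to
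the conclusion.

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\X$ be an open set containing a ball $\ball{x_0}{r}$,
with $r>0$, and let $f:\Omega\longrightarrow\Y$. Suppose that:

\noindent $(i)$ $\X$ satisfies \eqref{in:mod} for some $c>0$;

\noindent $(ii)$ $f\in\CII(\Omega)$ and $\Fder f(x_0)$ maps $\X$ onto $\Y$.

\noindent Then, for some $\epsilon_0\in(0,r)$, all the sets
$f(\ball{x_0}{\epsilon})$ with $0\le\epsilon\le\epsilon_0$ are closed and
convex.
\end{theorem}

\begin{proof}
After a translation, $x_0=\nullv$. By the open mapping theorem there is
$\mu>0$ such that each $v\in\Y$ can be written as $v=\Fder f(\nullv)[h]$
with $\|h\|\le\mu\|v\|$. With $\gamma$ and $L$ as in \eqref{in:square} and
\eqref{in:lip}, choose first $\lambda>0$ and then $\epsilon_0\in(0,r)$ so
that
\begin{equation}\label{in:choice}
   \theta:=\lambda\gamma-\frac L8>0
   \qquad\text{and}\qquad
   \mu(L+2\lambda)\epsilon_0<1.
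\end{equation}
Fix $\epsilon\in[0,\epsilon_0]$, write $B=\ball{\nullv}{\epsilon}$, and
define, for $x\in B$ and $y\in\Y$,
$$
   \Phi(x,y)=\|f(x)-y\|+\lambda\|x\|^2,
   \qquad V(y)=\inf_{x\in B}\Phi(x,y).
$$
It suffices to show that $V$ is continuous and convex, and that
\begin{equation}\label{eq:level}
   f(B)=\{y\in\Y:\ V(y)\le\lambda\epsilon^2\}.
\end{equation}

\smallskip
\noindent{\em Step 1: $V$ is continuous and convex.}
Let $x_1,x_2\in B$, $y_1,y_2\in\Y$ and $\bar y=\frac12(y_1+y_2)$. By Lemma
\ref{lem:second} and the triangle inequality,
$$
   \|f(\bar x)-\bar y\|\le
   \frac{\|f(x_1)-y_1\|+\|f(x_2)-y_2\|}{2}+\frac L8\|x_1-x_2\|^2.
$$
Adding $\lambda$ times \eqref{in:square}, one obtains
\begin{equation}\label{in:key}
   V(\bar y)\le\Phi(\bar x,\bar y)\le
   \frac{\Phi(x_1,y_1)+\Phi(x_2,y_2)}{2}-\theta\|x_1-x_2\|^2.
\end{equation}
Dropping the last term and taking the infimum over $x_1,x_2$ gives
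$V(\bar y)\le\frac12(V(y_1)+V(y_2))$. Moreover, $V$ is $1$-Lipschitz, being
an infimum of nonnegative $1$-Lipschitz functions of $y$. The midpoint
inequality extends to dyadic weights by bisection and to all weights by
continuity, so $V$ is convex.

\smallskip
\noindent{\em Step 2: the infimum $V(y)$ is attained.}
Take $u_n\in B$ with $\Phi(u_n,y)\to V(y)$. By \eqref{in:key} with
$y_1=y_2=y$,
$$
   \theta\|u_n-u_k\|^2\le\frac{\Phi(u_n,y)+\Phi(u_k,y)}{2}-V(y)
   \longrightarrow0\qquad\text{as }n,k\to\infty.
$$
Hence $(u_n)$ converges in $B$, and by continuity its limit minimizes
$\Phi(\cdot,y)$.

\smallskip
\noindent{\em Step 3: proof of \eqref{eq:level}.}
If $y=f(x)$ with $x\in B$, then
$V(y)\le\lambda\|x\|^2\le\lambda\epsilon^2$. Conversely, let
$V(y)\le\lambda\epsilon^2$, let $\hat x$ minimize $\Phi(\cdot,y)$ over $B$,
and suppose that $v=y-f(\hat x)\ne\nullv$. Since
$\|v\|+\lambda\|\hat x\|^2\le\lambda\epsilon^2$, one has
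$\|\hat x\|<\epsilon$. Take $h$ with $\Fder f(\nullv)[h]=v$ and
$\|h\|\le\mu\|v\|$. For small $t>0$ the point $\hat x+th$ lies in $B$, and
$$
   f(\hat x+th)-y=-(1-t)v
   +t\bigl(\Fder f(\hat x)-\Fder f(\nullv)\bigr)[h]+o(t).
$$
The middle term on the right has norm at most $tL\epsilon\|h\|$. Also
$\|\hat x+th\|^2-\|\hat x\|^2\le2\epsilon t\|h\|$, because both points are
in $B$. Therefore
$$
   \Phi(\hat x+th,y)\le\Phi(\hat x,y)
   -t\bigl(1-\mu(L+2\lambda)\epsilon\bigr)\|v\|+o(t).
$$
In view of \eqref{in:choice}, for small $t>0$ this contradicts the
minimality of $\hat x$. Thus $y=f(\hat x)\in f(B)$.
\end{proof}

\begin{remark}\label{rem:main}
(i) The proof works with any $\gamma>0$ for which \eqref{in:square} holds.
Since $\lambda$ can be taken arbitrarily close to $L/(8\gamma)$, the
conclusion is valid for every radius
$$
   \epsilon<\min\left\{r,\ \frac{4\gamma}{(1+4\gamma)\mu L}\right\}.
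$$
If $\X$ is a Hilbert space, the parallelogram law replaces Lemma
\ref{lem:square} and gives $\gamma=1/4$. If $\Y$ is a Hilbert space too,
and $A=\Fder f(x_0)$ satisfies $\|A^*y\|\ge\nu\|y\|$ for all $y$, with
$\nu>0$, then the choice $h=A^*(AA^*)^{-1}v$ gives $\mu=1/\nu$. One
recovers exactly the bound $\epsilon<\min\{r,\nu/(2L)\}$ of \cite{Poly01}.

(ii) In the arXiv version of \cite{Uder13}, Lemma 2.10 derives closedness
of the images of small balls from continuity and openness at a linear rate
alone. These properties are not sufficient, even in a Hilbert space. On
$\R\times\ell^2$, with its Hilbert norm, consider
$$
   f(t,z)=t+\|Tz\|,\qquad Tz=\bigl((1-\tfrac1n)z_n\bigr)_{n\ge1}.
$$
This function is Lipschitz, and it is open at a linear rate, as one sees by
varying $t$ only. Its supremum over $\ball{\nullv}{\epsilon}$, for
$\epsilon>0$, is $\sqrt2\,\epsilon$. It is approached at the points
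$\frac{\epsilon}{\sqrt2}(1,e_n)$, where $(e_n)$ is the standard basis, but
it is not attained, because $\|Tz\|<\|z\|$ for $z\ne\nullv$. Under the
hypotheses of the convexity principle closedness is nevertheless true, by
\eqref{eq:level}.
\end{remark}

\section{An application to optimization}\label{sec:4}

The functions $\Phi$ and $V$ have a variational meaning. They are,
respectively, an exact convex penalty and a multiple of the optimal value
for the generally nonconvex problem
$$
   \min_{x\in\Omega}\|x-x_0\|^2\quad\hbox{subject to}\quad f(x)=y.
   \leqno(\mathcal P_y)
$$

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, let $\lambda$ and
$\epsilon_0$ be as in \eqref{in:choice}, and let
$B=\ball{x_0}{\epsilon_0}$. Then, for every $y\in f(B)$, problem
$(\mathcal P_y)$ has exactly one solution, namely the unique minimizer over
$B$ of the convex function
$$
   x\longmapsto\|f(x)-y\|+\lambda\|x-x_0\|^2.
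$$
The optimal value of $(\mathcal P_y)$ is a convex and
$\lambda^{-1}$-Lipschitz function of $y\in f(B)$.
\end{corollary}

\begin{proof}
Keep the notation of the preceding proof, with $x_0=\nullv$ and
$\epsilon=\epsilon_0$. By \eqref{in:key} and Step 2, the continuous
function $\Phi(\cdot,y)$ is convex and has a unique minimizer $\hat x$ over
$B$. By Step 3, $f(\hat x)=y$. Any other feasible point $x\in B$ satisfies
$$
   \lambda\|x\|^2=\Phi(x,y)>\Phi(\hat x,y)=\lambda\|\hat x\|^2,
$$
while feasible points outside $B$ have norm greater than
$\epsilon_0\ge\|\hat x\|$. So $\hat x$ is the only solution of
$(\mathcal P_y)$, and the optimal value is $V(y)/\lambda$. The last
assertion now follows from Step 1.
\end{proof}

\end{document}
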